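\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bb{\mathbf{b}}
\def\bs{\mathbf{s}}
\def\M{\mathbf{M}}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\L{\mathcal{L}}
\def\Pol{\mathcal{P}}
\def\bS{\mathbb{S}}
\def\Ex{\mathrm{E}}
\def\bl{\boldsymbol{\ell}}
\def\bth{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}
\def\bom{\boldsymbol{\Omega}}

\begin{document}
\begin{frontmatter}

\title{When Is the Approximation of a Polynomial in a Few Linear Forms
Again a Polynomial?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A nearly sparse polynomial can be approximated by its conditional
expectation given a few linear forms. We determine the densities with
finite moments for which the result is always a polynomial, of whatever
degree: up to an affine map, they are the Gaussian and the powers of
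$1-\Vert\x\Vert^2$ on the unit ball. In particular, if polynomials are
preserved then degrees never increase. Both conclusions fail when only
polynomials up to some fixed degree are tested.
\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns a way of reducing the dimension of
\[\mathbf{P}:\quad\min\{h(\x):\x\in\bom\}\,,\]
where $h\in\R[x_1,\ldots,x_n]$. Fix $1\le m<n$ and a probability measure
$\mu$ on $\bom$. Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of
$\M(h):=\Ex_\mu[\nabla h\,\nabla h^T]$, and let the columns of
$\bl\in\R^{n\times m}$ be orthonormal eigenvectors for
$\lambda_1,\ldots,\lambda_m$. One replaces $h$ with the \emph{approximand}
\begin{equation}\label{approximand}
\hat h(\x)\,:=\,\Ex_\mu[\,h\,\vert\,\bl^T\x\,]\,,
\end{equation}
a function of $m$ linear forms. We ask: \emph{for which $\mu$ is $\hat h$ a
polynomial whenever $h$ is?}

\subsubsection{Motivation.} The approximand \eqref{approximand} comes from
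the active subspace method of \cite{cdw}, where it is evaluated by
sampling. \cite{lasserre} brought it into polynomial optimization. He
pointed out that $\hat h$ need not be a polynomial, and showed that for the
uniform distribution on the unit ball it is a polynomial in $\y=\bl^T\x$
and $\sqrt{1-\Vert\y\Vert^2}$. In fact the odd powers of this root cancel.
The same happens for the weights $(1-\Vert\x\Vert^2)^a$; see e.g.
\cite[Theorem 3.4]{szab}, and \cite{davison} for the role of these weights
and of the Gaussian in tomography. As the user is free to choose $\mu$, one
may hope that a suitable weight keeps the reduced problem polynomial on
other domains, such as a box or a simplex, possibly at the price of a
higher degree.

The characterizations that we know of all \emph{prescribe} the degree. If
the conditional mean of $\x$ given any linear form is affine, then $\mu$ is
elliptical, i.e., an affine image of a rotation invariant law
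\citep{nimmo,eaton}. The radial part is then governed by the conditional
variance; see \cite{chs} and \cite{bryc}. A degree bound is also part of the
definition of polynomial conditional moments in the recent survey of
\cite{szab}, where one conditions on coordinates only. There the bound is
a real restriction: the density $(1+x_1x_2^3)/4$ on $[-1,1]^2$ has
polynomial conditional moments given either coordinate, and
$\Ex[x_1\vert x_2]=x_2^3/3$.

Questions without a degree bound have been studied for other operators.
\cite{khavinson} conjectured that only on ellipsoids does the Dirichlet
problem have polynomial solutions for all polynomial data. \cite{kmy}
proved that a smooth convex body with polynomial parallel section
functions is an ellipsoid in odd dimension, and \cite{shan} extended this
to algebraically integrable bodies. These results do not apply to
\eqref{approximand}, which is a \emph{quotient} of two integrals over
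sections, against an unknown weight. Neither integral need be algebraic.

\subsubsection{Contribution.} We obtain three results.

(i) We answer the question for all $1\le m<n$ and all densities with finite
moments, with no assumption on smoothness, support or degrees
(Theorem \ref{th-main}). The only solutions are the affine images of the
Gaussian and of the weights $(1-\Vert\x\Vert^2)^a$ on the ball. This
remains true if one only tests polynomials for which
$\lambda_{m+1}/\lambda_m$ is as small as one likes. So no weight on a
polytope will do. Densities on the sphere are covered too when $m\le n-2$.

(ii) The main step, and the new one, is that \emph{the degree bound is
automatic} (Theorem \ref{th-plane}). If it failed, a residue at infinity
would give a second linear functional on polynomials, besides $\Ex_\mu$,
that is invariant under all the conditional expectations. A compactness
argument shows that there is no such functional. Once the bound is known,
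$\mu$ is identified by the classical arguments cited above.

(iii) We show that polynomials of all degrees must be tested. For every
$d$ there are densities on the ball, arbitrarily close to the uniform one,
that pass the test up to degree $d$ and fail it later
(Theorem \ref{th-finite}). Moreover, in the theorem of Nimmo-Smith and
Eaton one cannot replace ``affine'' with ``polynomial'': we construct a
non-elliptical density on the disc whose conditional mean is at most
quadratic in every direction (Theorem \ref{th-quadratic}).

\section{Measures that preserve polynomials}
\subsection{Notation and definitions}

Let $\E_n$ be the closed unit ball of $\R^n$ and $\bS^{n-1}$ its boundary.
For $a>-1$, let $\mu_a$ be the probability measure on $\E_n$ with density
proportional to $(1-\Vert\x\Vert^2)^a$, and let $\mu_{-1}$ be the uniform
distribution on $\bS^{n-1}$. Let $\L$ be the set of matrices
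$\bl\in\R^{n\times m}$ of rank $m$. We say that $\Ex[h\vert\bl^T\x]$ is a
polynomial if it agrees $\mu$-a.e. with a polynomial in $\bl^T\x$.

Call $\mu$ \emph{admissible} if all its moments are finite and any $m+1$
linearly independent linear forms have a joint density. The second
condition holds if $\mu$ has a density on $\R^n$, or if $m\le n-2$ and
$\mu$ has a density on $\bS^{n-1}$. It excludes finitely supported
measures, for which every function is a polynomial. It also ensures that
distinct monomials in $\bl^T\x$, $\bl\in\L$, are linearly independent in
$L^2(\mu)$.

\begin{prop}\label{prop-rational}
Let $\mu$ be admissible and $h\in\R[\x]$. Suppose that
$\Ex[h\vert\bl^T\x]$ is a polynomial for every $\bl\in\L$. Then
\[\Ex[h\vert\bl^T\x]\,=\,G(\bl,\bl^T\x)\,,\quad\forall\bl\in\L\,,\]
where $G(\bl,\y)$ is a polynomial in $\y$ whose coefficients are rational
functions of $\bl$ with no pole in $\L$. If
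$\Ex\,e^{\delta\Vert\x\Vert}<\infty$ for some $\delta>0$, it suffices that
the hypothesis hold on a set of $\bl$ that is not Lebesgue null.
\end{prop}
\begin{pf}
For some $N$, the set $\L_N$ of those $\bl$ for which $\Ex[h\vert\bl^T\x]$
is a polynomial of degree at most $N$ is not null. For $\bl\in\L$, let
$G(\bl,\bl^T\x)$ be the orthogonal projection of $h$ on the polynomials in
$\bl^T\x$ of degree at most $N$. The Gram matrix of the monomials is
polynomial in $\bl$ and positive definite on $\L$, so $G$ has the required
form. For any polynomial $g$, the rational function
\[\bl\mapsto\Ex[\,(h-G(\bl,\bl^T\x))\,g(\bl^T\x)\,]\]
vanishes on $\L_N$, hence on $\L$. So $\Ex[h\vert\bl^T\x]-G(\bl,\bl^T\x)$
is orthogonal to all polynomials in $\bl^T\x$. It is therefore zero, in the
first case because it is such a polynomial, and in the second because
polynomials are dense in $L^2$ of a measure with an exponential moment.
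\end{pf}

We also need a fact about orthogonal polynomials.

\begin{lem}\label{lem-op}
Let $d\sigma=w\,dt$ be a probability measure on $[-R,R]$ with orthonormal
polynomials $(P_j)$. Fix $\kappa$, and let
$F_k\in{\rm span}\{P_j:\vert j-k\vert\le\kappa\}$. If $F_k\to0$ in
$L^1(\sigma)$, then $F_k\to0$ in $L^2(\sigma)$.
\end{lem}
\begin{pf}
For polynomials $F,G$, define the polynomial
\[[F,G](t):=\int\frac{F(t)G(u)-G(t)F(u)}{t-u}\,d\sigma(u)\,.\]
Then $[F,G]=F\tilde G-G\tilde F$ a.e., where
$\tilde F(t):={\rm p.v.}\int F(u)\,(t-u)^{-1}d\sigma(u)$. Hence
\[[F,G]\,H+[G,H]\,F+[H,F]\,G=0\,.\]
The Christoffel--Darboux formula gives $[P_k,P_{k-1}]=1/a_k$, where
$a_k=\int tP_kP_{k-1}d\sigma$ satisfies $\vert a_k\vert\le R$. Therefore
\begin{equation}\label{bracket}
F_k=a_k\left([F_k,P_{k-1}]\,P_k-[F_k,P_k]\,P_{k-1}\right).
\end{equation}
By orthogonality $\tilde P_j(t)=O(t^{-j-1})$ at infinity, so both brackets
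in \eqref{bracket} have degree at most $\kappa$.

Choose $\delta>0$ so that $S:=\{w\ge\delta\}$ has positive Lebesgue
measure. Kolmogorov's inequality for the Hilbert transform states that
\[{\rm Leb}\{\vert\tilde F\vert>\lambda\}\le
C\,\Vert F\Vert_{L^1(\sigma)}/\lambda\,,\quad\forall\lambda>0\,.\]
So on $S$ the functions $F_k,\tilde F_k$ tend to $0$ in measure, while the
$P_j,\tilde P_j$ are bounded in measure, uniformly in $j$. Thus both
brackets tend to $0$ in measure on $S$. As they lie in a fixed
finite-dimensional space of polynomials, they tend to $0$ uniformly on
$[-R,R]$, and \eqref{bracket} gives the result.
\end{pf}

\subsection{The degree bound in the plane}

Let $(X,Y)$ have a density $\rho$ on $\R^2$ and finite moments of all
orders. Put $T_s:=X+sY$, and let $\Pi_s:=\Ex[\,\cdot\,\vert T_s]$, an
orthogonal projection of $L^2(\rho)$. Let $\Pol_d$ be the space of
polynomials in $(X,Y)$ of degree at most $d$.

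\begin{thm}\label{th-plane}
Suppose that
\[\Ex[\,Y^k\,\vert\,T_s\,]=M_k(s,T_s)\,,\quad\forall k\ge0,\ s\in\R\,,\]
where $M_k(s,t)$ is a polynomial in $t$ whose coefficients are rational in
$s$ with no real pole. Then $\deg_tM_1\le1$ and $\deg_tM_2\le2$.
\end{thm}
\begin{pf}
Put $p:=M_1$ and $v:=M_2-p^2$. As $(X,Y)$ has a density, the conditional
variance $v$ is not identically zero. Degrees are taken in $t$, over the
field $\R(s)$, and the degree of a rational function is its order of
growth at $t=\infty$. Assume that the conclusion fails. Then either
$\deg p\ge2$, and we put $\kappa:=\deg p$, or $\deg p\le1$ and
$\deg v\ge3$, and we put $\kappa:=\deg v$.

\emph{Step 1: transport equations.} Let
$w(s,t):=\int\rho(t-sy,y)\,dy$ be the density of $T_s$. For a test function
$\phi$ on $\R^2$ one has $\Ex[Y^k\int\frac{d}{ds}\phi(s,T_s)\,ds]=0$. That
is, in the sense of distributions,
\begin{equation}\label{chain}
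\partial_s(M_kw)+\partial_t(M_{k+1}w)=0\,,\quad k\ge0\,.
\end{equation}
Subtracting $p$ times the equation for $k=0$ from the one for $k=1$ gives
$\partial_t(vw)+(\partial_sp+p\,\partial_tp)w=0$. So on the open set
$\{v\ne0\}$,
\begin{equation}\label{system}
\partial_sw=\alpha\,w\,,\qquad\partial_tw=\beta\,w\,,
\end{equation}
with the rational functions
\[\beta:=-\frac{\partial_tv+\partial_sp+p\,\partial_tp}{v}\,,\quad
\alpha:=-\partial_tp-p\,\beta\,.\]
By \eqref{system}, $w$ has a smooth version on $\{v\ne0\}$. This set has
full measure, so $w$ is smooth and positive on some nonempty open set.
There \eqref{system} and \eqref{chain} give
\begin{gather}
\partial_s\beta=\partial_t\alpha\,,\label{closed}\\
(\partial_s+\alpha)M_k+(\partial_t+\beta)M_{k+1}=0\,,\label{chain2}
\end{gather}
which are therefore identities between rational functions.

We claim that
\begin{equation}\label{residue}
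\beta=-\kappa/t+O(t^{-2})\quad\mbox{at }t=\infty\,.
\end{equation}
If $\deg p\le1$, this is clear from the formula for $\beta$. If
$\deg p=\kappa\ge2$ and \eqref{residue} fails, then
$e:=\deg(\beta+\partial_tp/p)\ge-1$ and $\deg\beta\le e$. Hence
$\deg\alpha=\kappa+e\ge1$, and
\[\deg\partial_t\alpha=\kappa+e-1>e\ge\deg\partial_s\beta\,,\]
contrary to \eqref{closed}.

\emph{Step 2: a solution at infinity.} Choose a nondegenerate compact
interval $I$ on which the leading coefficient of $v$ does not vanish.
Choose $R$ so that, for $s\in I$, all complex roots of $v(s,\cdot)$ satisfy
$\vert t\vert<R$. For $s\in I$ and complex $\vert t\vert\ge R$, write
$\beta=-\kappa/t+\sum_{j\ge2}b_j(s)t^{-j}$ and put
\[\omega_0(s,t):=t^{-\kappa}\exp\Big(\sum_{j\ge2}
\frac{b_j(s)}{1-j}\,t^{1-j}\Big).\]
This is single-valued since $\kappa$ is an integer, and
$\partial_t\omega_0=\beta\omega_0$. By \eqref{closed},
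$\alpha-\partial_s\omega_0/\omega_0$ depends on $s$ only. So for a suitable
smooth $c(s)>0$,
\[\omega:=c(s)\,\omega_0=c(s)\,t^{-\kappa}\,(1+O(1/t))\]
solves \eqref{system}. By \eqref{chain2} it also solves \eqref{chain}. This
has two consequences.

First, $w/\omega$ is constant on each of the two components of
$I\times(\R\setminus[-R,R])$. Both constants are zero because
$\int_I\Ex\vert T_s\vert^\kappa ds<\infty$. So $\vert T_s\vert\le R$ a.s.
for almost all $s\in I$. Using two such values of $s$, we see that $(X,Y)$
is bounded. In particular, polynomials are dense in $L^2(\rho)$.

Second, the Laurent series of $M_k\omega$ contains no power of $t$ above
$t^{k-1}$. This is true for $k=0$, and it passes from $k$ to $k+1$ because
$\partial_t(M_{k+1}\omega)=-\partial_s(M_k\omega)$. Hence
$\deg M_k\le k+\kappa$. Now for a polynomial $h$ write
\[h(t-sy,y)=\sum_kh_k(s,t)\,y^k\,,\quad \pi_sh:=\sum_kh_kM_k\,,\]
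so that $\Pi_sh=(\pi_sh)(T_s)$. We obtain
\begin{equation}\label{band}
\Pi_s\Pol_d\subset\Pol_{d+\kappa}\,,\quad\forall d\ge0,\ s\in\R\,.
\end{equation}

\emph{Step 3: an invariant functional.} For $s\in I$, define a real linear
functional on polynomials by
\[\nu(h):=\frac{1}{2\pi i}\oint_{\vert t\vert=R}
(\pi_sh)(t)\,\omega(s,t)\,dt\,.\]
It does not depend on $s$. Indeed, by \eqref{chain} for $\omega$ and an
integration by parts, the derivative of the integral in $s$ is
\[\sum_k\oint(\partial_sh_k+\partial_th_{k-1})\,M_k\,\omega\,dt\]
with $h_{-1}:=0$, and each term vanishes because $\partial_s+y\,\partial_t$
annihilates $h(t-sy,y)$.

Since $\pi_s\Pi_s=\pi_s$, we get
\begin{equation}\label{invariant}
\nu(\Pi_sh)=\nu(h)
\end{equation}
for $s\in I$, and then for all $s\in\R$, as the left side is rational in
$s$. Since $\kappa\ge2$, for $s\in I$ we also have
\begin{equation}\label{nontrivial}
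\nu(1)=0\,,\qquad\nu(T_s^{\kappa-1})=c(s)\ne0\,.
\end{equation}

Let $N_d$ be the norm of $\nu$ on $\Pol_d\subset L^2(\rho)$. We use the
following standard consequence of the Remez inequality
\citep[Section 5.1]{borwein}: if $S\subset\R$ is bounded and has positive
measure, there is $C_0$ such that
$\max_{\vert t\vert=R}\vert g\vert\le C_0^{d+1}\Vert g\Vert_{L^2(S)}$ for
all $d$ and all polynomials $g$ of degree at most $d$. Fix $s\in I$ and
apply it to $g=\pi_sh$, with a set $S$ on which $w(s,\cdot)$ is bounded
away from zero. As $\Vert\Pi_sh\Vert\le\Vert h\Vert$, \eqref{band} gives a
constant $C\ge1$ such that
\begin{equation}\label{growth}
N_d\le C^{d+1}\,,\quad\forall d\ge0\,.
\end{equation}

\emph{Step 4: the operator $K:=\Pi_0\Pi_1$ is compact.} Let
$\sigma_0,\sigma_1$ be the laws of $T_0,T_1$, with orthonormal polynomials
$(P_j)$, $(Q_k)$. The $P_j(T_0)$ and the $Q_k(T_1)$ are orthonormal bases
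of the ranges of $\Pi_0$ and $\Pi_1$, and in these bases $K$ has entries
$\Ex[P_j(T_0)Q_k(T_1)]$. By \eqref{band} for $s=0$ and $s=1$, the entries
vanish when $\vert j-k\vert>\kappa$. A band matrix whose entries tend to
zero is compact. So it suffices to show that $F_k\to0$ in $L^2(\sigma_0)$,
where $F_k(T_0):=\Pi_0\,Q_k(T_1)$. By Lemma \ref{lem-op}, convergence in
$L^1(\sigma_0)$ is enough.

As $(T_0,T_1)$ has a Lebesgue density, it has a density $\chi$ with respect
to $\sigma_0\otimes\sigma_1$, and
\[F_k(t)=\int\chi(t,u)\,Q_k(u)\,d\sigma_1(u)\,.\]
Split the integral according to whether $\chi\le L$ or $\chi>L$. The first
part is the image of $Q_k$ under a Hilbert--Schmidt operator, so it tends
to $0$ in $L^2(\sigma_0)$. By the Cauchy--Schwarz inequality, the second
has $L^1(\sigma_0)$ norm at most ${\rm Prob}(\chi(T_0,T_1)>L)^{1/2}$. Let
$k\to\infty$ and then $L\to\infty$.

\emph{Step 5: contradiction.} Put $\epsilon:=C^{-2\kappa}/2$. Since $K$ is
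compact and polynomials are dense, there is $d_0$ such that the orthogonal
projection $J$ on $\Pol_{d_0}$ satisfies $\Vert K-JK\Vert\le\epsilon$. For
$h\in\Pol_d$ with $d\ge d_0$, \eqref{invariant} gives
\[\nu(h)=\nu(JKh)+\nu(Kh-JKh)\,,\]
and $Kh-JKh\in\Pol_{d+2\kappa}$ by \eqref{band}. So
$N_d\le N_{d_0}+\epsilon N_{d+2\kappa}$. Iterating $j$ times and using
\eqref{growth},
\[N_d\le2N_{d_0}+2^{-j}\,C^{d+1}\,.\]
Hence $N_d\le2N_{d_0}$ for all $d$, and so $\nu(h)=\Ex[gh]$ for some Borel
function $g\in L^2(\rho)$. By \eqref{invariant}, $\Pi_sg=g$ for all
$s\in\R$.

This forces $g$ to be constant. Indeed, with $Z:=(X,Y)$ and the Borel
function
\[\Phi(s,t):=w(s,t)^{-1}\int(g\rho)(t-sy,y)\,dy\]
(zero where undefined), we have $g(Z)=\Phi(s,T_s)$ for almost all $(Z,s)$.
Let $Z'=(X',Y')$ be an independent copy of $Z$, and let
$s^*:=-(X-X')/(Y-Y')$, so that $T_{s^*}=T'_{s^*}$. Given $Z$ the variable
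$s^*$ has a density, and likewise given $Z'$. So almost surely
\[g(Z)=\Phi(s^*,T_{s^*})=\Phi(s^*,T'_{s^*})=g(Z')\,.\]
Thus $\nu$ is a multiple of $\Ex$, which contradicts \eqref{nontrivial}.
\end{pf}

\subsection{Characterization of the measures}

\begin{thm}\label{th-main}
Let $1\le m<n$, let $\mu$ be admissible, and let $0<\epsilon\le1$. The
following are equivalent:

(a) The approximand $\hat h$ is a polynomial for every $h\in\R[\x]$ with
$\lambda_{m+1}<\epsilon\,\lambda_m$.

(b) $\Ex[h\vert\bl^T\x]$ is a polynomial for all $h\in\R[\x]$ and
$\bl\in\L$.

(c) $\Ex[h\vert\bl^T\x]$ is a polynomial of degree at most $\deg h$ for all
$h\in\R[\x]$ and $\bl\in\L$.

(d) Up to an invertible affine map, $\mu$ is the standard Gaussian measure
or $\mu_a$ for some $a\ge-1$.
\end{thm}
\begin{pf}
A conditional expectation given $\bl^T\x$ depends only on the column span
of $\bl$. When convenient we thus take $[\bl,\bs]$ to be an orthogonal
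matrix and write $\x=\bl\,\y+\bs\,\z$.

(d) $\Rightarrow$ (c) is classical. Statement (c) is invariant under
invertible affine maps. For the standard Gaussian, $\z$ is independent of
$\y$. For $\mu_a$ one has $\z=\sqrt{1-\Vert\y\Vert^2}\,\bv$, where $\bv$ is
symmetric and independent of $\y$. So for a multi-index $\gamma$,
\[\Ex[\z^\gamma\vert\y]=
(1-\Vert\y\Vert^2)^{\vert\gamma\vert/2}\,\Ex[\bv^\gamma]\,,\]
which vanishes when $\vert\gamma\vert$ is odd.

(c) $\Rightarrow$ (a) is clear.

(a) $\Rightarrow$ (b). Fix $\bl$, and let $W$ be the vector space of those
$h\in\R[\x]$ for which $\Ex[h\vert\y]$ is a polynomial. It contains
$\R[\y]$. To each $h\in\R[\x]$ associate the linear map
\[\Gamma_h:\R[\y]\to\R^{m\times(n-m)},\quad
g\mapsto\Ex[\nabla_\y g\,\nabla_\z h^T]\,.\]
We claim that $h\in W$ if $\Gamma_h$ is onto. Choose $g_0$ with
$\Gamma_h(g_0)=-\Ex[\nabla_\y h\,\nabla_\z h^T]$. For $1\le i\le m$ choose
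a nonzero $g_i\in y_i^2\,\R[y_i]$ in the kernel of $\Gamma_h$, which has
finite codimension, and put $g:=g_1+\cdots+g_m$. The partial derivatives of
$g$ are linearly independent, so $\Ex[\nabla_\y g\,\nabla_\y g^T]$ is
positive definite. In the coordinates $(\y,\z)$, the matrix
$\M(h+g_0+Lg)$ is block diagonal for every $L\in\R$. Its $\z$-block does
not depend on $L$, and the least eigenvalue of its $\y$-block tends to
infinity with $L$. So for large $L$, (a) gives $h+g_0+Lg\in W$, and the
claim follows.

Next choose $\psi_j\in\R[\y]$ with $\Ex[\psi_j\,y_i^k]=\delta_{jk}$ for
$1\le i\le m$ and $1\le j,k\le n-m$. Put $h_0:=\sum_jz_j\psi_j(\y)$. Then
$\Gamma_{h_0}$ maps $y_i^{k+1}/(k+1)$ to the $(i,k)$ matrix unit, so it is
onto. For any $h$, the map $\Gamma_{h_0+\delta h}$ is still onto for small
$\delta>0$. Hence $h_0$ and $h_0+\delta h$ lie in $W$, and so does $h$.

(b) $\Rightarrow$ (d). Let $\bl=[\bl_1,\ldots,\bl_m]\in\L$, and let $\bb$
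lie outside its span. Put
\[U:=(\bl_i\cdot\x)_{i<m}\,,\quad X:=\bl_m\cdot\x\,,\quad Y:=\bb\cdot\x\,,\]
where $U$ is absent if $m=1$. Proposition \ref{prop-rational}, applied
along the line of matrices $[\bl_1,\ldots,\bl_{m-1},\bl_m+s\bb]$, gives
\[\Ex[Y^k\vert U,T_s]=M_k(s,U,T_s)\,,\]
with $M_k(s,\bu,t)$ polynomial in $(\bu,t)$ and rational in $s$ with no real
pole. For almost every value $\bu$ of $U$, the conditional law of $(X,Y)$
has a density and finite moments, and satisfies
\[\Ex[\,(Y^k-M_k(s,\bu,T_s))\,e^{i\xi T_s}\,\vert\,U=\bu\,]=0\]
for all $k$ and all rational $s,\xi$. By continuity this holds for all real
$s,\xi$, so Theorem \ref{th-plane} applies to the conditional law. Thus for
$k=1,2$ we have $\deg_tM_k(0,\bu,t)\le k$ on a set of $\bu$ of positive
Lebesgue measure, and hence for all $\bu$. By a change of basis in the span
of $\bl$, the polynomial $\Ex[Y^k\vert\bl^T\x=\y]$ has degree at most $k$
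along every line of $\R^m$. Therefore
\begin{equation}\label{deg12}
\deg\Ex[(\bb\cdot\x)^k\vert\bl^T\x]\le k\,,\quad k=1,2\,.
\end{equation}

The rest is the classical argument. After an affine map, $\x$ has mean zero
and identity covariance. Given nonzero vectors $\bb\perp\bxi$, choose $\bl$
orthogonal to $\bb$ with $\bxi$ in its span. By \eqref{deg12},
$\Ex[\bb\cdot\x\vert\bl^T\x]=0$, and so
$\Ex[(\bb\cdot\x)e^{i\bxi\cdot\x}]=0$. Hence the characteristic function of
$\mu$ is constant on spheres about the origin, and $\mu$ is invariant under
the orthogonal group. By \eqref{deg12} again, there are constants $A,B$
with
\[\Ex[x_n^2\vert x_1,\ldots,x_m]=A+B\,(x_1^2+\cdots+x_m^2)\,.\]
Multiply by $x_1^{2j}$ and integrate. With $r_j:=\Ex\Vert\x\Vert^{2j}$,
invariance gives, for $i\ne1$,
\[\Ex[x_1^{2j}x_i^2]=\frac{\Ex[x_1^{2j+2}]}{2j+1}
=\frac{r_{j+1}}{r_j}\,\frac{\Ex[x_1^{2j}]}{2j+n}\,,\]
and we obtain
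\[(1-B(2j+m))\,r_{j+1}=A\,(2j+n)\,r_j\,,\quad j\ge0\,.\]
If $B=0$, these are the radial moments of a Gaussian. Otherwise
\[(2j+D)\,r_{j+1}=c\,(2j+n)\,r_j\,,\]
with $D:=m-1/B$ and $c:=-A/B$. Large $j$ shows that $c>0$, and then $j=0$
shows that $D>0$. The ratio $r_{j+1}/r_j$ is nondecreasing by the
Cauchy--Schwarz inequality, so $D\ge n$. Then $\x/\sqrt c$ has the radial
moments of $\mu_a$, where $D=n+2a+2$. In both cases the moments determine
the law of $\Vert\x\Vert^2$, hence $\mu$.
\end{pf}

The case $a=-1$ is admissible only when $m\le n-2$.

\subsection{Consequences for optimization}

\subsubsection{On the ball and the sphere.} With $\mu=\mu_a$ one has
$\hat h(\x)=f(\bl^T\x)$ for a polynomial $f$ with $\deg f\le\deg h$.
Minimizing $\hat h$ on $\E_n$ or $\bS^{n-1}$ is then the single polynomial
problem $\min\{f(\y):\y\in\E_m\}$. By Theorem \ref{th-main}, the exponent
$a$ is the only freedom in choosing an admissible measure with support
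$\E_n$ that preserves polynomials. With support $\bS^{n-1}$ and
$m\le n-2$, only the uniform distribution does so.

\subsubsection{On other domains.} Let $\mu$ have a density and compact
support $\bom$, and suppose that $\bom$ is not an ellipsoid; for instance,
it is a box or a simplex. Then for every $m<n$ there are polynomials $h$,
with $\lambda_{m+1}/\lambda_m$ arbitrarily small, whose approximand is not
a polynomial. Nor is the failure confined to special subspaces. By the last
part of Proposition \ref{prop-rational}, there is a single monomial $h$
such that $\Ex[h\vert\bl^T\x]$ fails to be a polynomial for almost every
$\bl$.

\section{Polynomials of bounded degree}

The classical part of the proof of Theorem \ref{th-main} uses two
conditional moments, whereas Theorem \ref{th-plane} uses all of them. We
now show that this cannot be avoided.

\subsection*{No finite degree suffices}

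Let $F(a,b;c;u)$ denote the Gauss hypergeometric series, and put
$q:=(n-m)/2$.

\begin{thm}\label{th-finite}
Let $k\ge0$ be an integer, let $0<\eta<1$, and let $\mu$ have density on
$\E_n$ proportional to
\[F\big(k+1+q,\,1+q;\,1;\,\eta\,(1-\Vert\x\Vert^2)\big)\,.\]
For every $\bl\in\L$, $\Ex[h\vert\bl^T\x]$ is a polynomial for all $h$ of
degree at most $2k+1$, but not for all $h$ of degree $2k+2$.
\end{thm}
\begin{pf}
Given $\y$, the law of $\z$ is invariant under the orthogonal group. So it
suffices to show that $\Ex[\Vert\z\Vert^{2j}\vert\y]$ is a polynomial for
$j\le k$ and not for $j=k+1$. Put $\tau:=1-\Vert\y\Vert^2$. Up to a
positive factor independent of $i$ and $\tau$, the integral of
$\Vert\z\Vert^{2j}(\tau-\Vert\z\Vert^2)^i$ over $\Vert\z\Vert^2\le\tau$ is
$\tau^{i+j+q}\,i!/\Gamma(i+j+1+q)$. Summing the series, the integral in
$\z$ of $\Vert\z\Vert^{2j}$ times the density is a constant multiple of
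\[\tau^{j+q}\,F(k+1+q,\,1+q;\,j+1+q;\,\eta\tau)\,.\]
Apply Euler's identity
\[F(a,b;c;u)=(1-u)^{c-a-b}F(c-a,c-b;c;u)\]
and divide by the case $j=0$. For a constant $c_j>0$, this gives
\begin{multline*}
\Ex[\Vert\z\Vert^{2j}\vert\y]=c_j\,\tau^j(1-\eta\tau)^j\\
\times F(j-k,\,j;\,j+1+q;\,\eta\tau)\,.
\end{multline*}
For $j\le k$ the series terminates. For $j=k+1$ it is $F(1,k+1;k+2+q;u)$,
which has positive coefficients and is bounded on $[0,1]$ because $q>0$. If
the conditional moment were a polynomial, this series would be a rational
function with no pole outside $\{0,1\}$, hence a polynomial, which it is
not.
\end{pf}

These densities are positive and analytic on $\E_n$, and they converge
uniformly to the uniform density as $\eta\to0$. When $k\ge1$,
$\Ex[\Vert\z\Vert^2\vert\y]$ is a polynomial of degree $2k+2$, so the
degree bound fails as well.

\subsection*{Polynomial conditional means without ellipticity}

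The measures of Theorem \ref{th-finite} are still elliptical. If only
linear polynomials are tested, even this can fail. Let $n=2$ and $m=1$, and
write $\bth=(\cos\vartheta,\sin\vartheta)$ and
$\bth^\perp=(-\sin\vartheta,\cos\vartheta)$.

\begin{thm}\label{th-quadratic}
For every sufficiently small $\bb\in\R^2$ there is a probability density on
$\E_2$ such that, for all $\bth\in\bS^1$,
\begin{equation}\label{quadratic}
\Ex[\,\bth^\perp\cdot\x\,\vert\,\bth\cdot\x=t\,]=
\frac{3\,(\bb\cdot\bth^\perp)\,(1-t^2)}{2\,(1-(\bb\cdot\bth)^2)}\,.
\end{equation}
For $\bb\ne0$ it is not elliptical.
\end{thm}
\begin{pf}
We prescribe the laws of the $\bth\cdot\x$ and show that they come from a
positive measure. For $\vert r\vert\le1/2$ and $\vert t\vert<1$, put
\[A:=(1+r)(1-t)^{2/3},\quad B:=(1-r)(1+t)^{2/3},\]
\[S_r(t):=\frac{3}{2\pi}\arg\big(A\,e^{2\pi i/3}+B\big)\,.\]
Then $S_r$ decreases from $1$ to $0$, and
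\begin{equation}\label{lamperti}
w_r:=-S_r'=\frac{\sqrt3\,AB}{\pi(1-t^2)(A^2-AB+B^2)}
\end{equation}
is a probability density on $(-1,1)$, one of the generalized arcsine laws
of \cite{lamperti}. It satisfies $w_{-r}(-t)=w_r(t)$ and
$w_r(t)\le C(1-t^2)^{-1/3}$. For ${\rm Im}\,\zeta>0$,
\begin{multline}\label{potential}
\int\log(\zeta-t)\,w_r(t)\,dt\\
=\frac32\log\frac{(1+r)(\zeta-1)^{2/3}+(1-r)(\zeta+1)^{2/3}}{2}\,.
\end{multline}
Indeed, the imaginary parts of the two sides are bounded harmonic functions
with the same boundary values, and both sides are $\log\zeta+o(1)$ at
infinity.

We draw two facts from \eqref{potential}. First, its right side minus
$\log\zeta$ is a power series in $\zeta^{-2}$ and $r/\zeta$. So the $k$-th
moment of $w_r$ is a linear combination of $r^k,r^{k-2},\ldots$ Second, on
$(-1,1)$ the potential $\Lambda_r:=\log\vert\cdot\vert*w_r$ is
\[\Lambda_r=\tfrac34\big(\log(A^3+B^3)-\log(A+B)-\log4\big)\,,\]
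and it is convex there for small $\vert r\vert$. To see this, note that
$-A''\ge A/18$ and $-B''\ge B/18$, so $-(\log(A+B))''\ge1/18$. On the other
hand $A^3+B^3$ is a positive quadratic in $t$, so $(\log(A^3+B^3))''$ is
continuous in $(r,t)$ up to $t=\pm1$. At $r=0$ it equals
$2(1-t^2)/(1+t^2)^2\ge0$. Fix $\bb$ so small that $\Lambda_r$ is convex on
$(-1,1)$ for $\vert r\vert\le\Vert\bb\Vert$.

We use the range theorem for the Radon transform
\citep[Chapter I]{helgason}. Let $g(\bth,t)=g(-\bth,-t)$ be smooth and
vanish for $\vert t\vert>c$. Suppose that for each $k$, $\int t^kg\,dt$ is
the restriction to $\bS^1$ of a form of degree $k$. Then $g$ is the Radon
transform of a smooth function supported in $\Vert\x\Vert\le c$.

Let $\psi$ be a smooth even probability density supported in $[-1,1]$, and
put $\psi_\epsilon(t):=\psi(t/\epsilon)/\epsilon$. By the first fact, the
theorem applies to $g=w_{\bb\cdot\bth}*\psi_\epsilon$. It yields a function
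$\rho_\epsilon$ of integral $1$, supported in $\Vert\x\Vert\le1+\epsilon$.
Radon's inversion formula reads
\begin{equation}\label{inversion}
\rho_\epsilon(\x)=\frac1{4\pi^2}\int_0^{2\pi}
(\Lambda_{\bb\cdot\bth}*\psi_\epsilon)''(\bth\cdot\x)\,d\vartheta\,,
\end{equation}
so by the second fact $\rho_\epsilon\ge0$ on $\Vert\x\Vert<1-\epsilon$. By
Plancherel's theorem in polar coordinates,
$\epsilon\Vert\rho_\epsilon\Vert_2^2$ is a constant multiple of
\[\int_0^{2\pi}\!\!\int_\R\vert\widehat w_{\bb\cdot\bth}(\xi)\vert^2\,
\vert\epsilon\xi\vert\,\vert\widehat\psi(\epsilon\xi)\vert^2
\,d\xi\,d\vartheta\,,\]
where hats denote Fourier transforms. The $w_r$ are bounded in $L^2$, so
this tends to $0$ by dominated convergence. By the Cauchy--Schwarz
inequality, the integral of $\vert\rho_\epsilon\vert$ over
$1-\epsilon\le\Vert\x\Vert\le1+\epsilon$ tends to $0$. Hence along a
sequence $\epsilon\to0$, $\rho_\epsilon$ converges weakly to a probability
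measure $\mu$ on $\E_2$, under which $\bth\cdot\x$ has density
$w_{\bb\cdot\bth}$.

By \eqref{inversion} the convergence is locally uniform in the open disc,
so $\mu$ has a density there. The average over $\bth$ of the densities
$w_{\bb\cdot\bth}$ is at least $\mu(\bS^1)/(\pi\sqrt{1-t^2})$ and at most
$C(1-t^2)^{-1/3}$. Hence $\mu(\bS^1)=0$, and $\mu$ has a density.

Finally, for smooth $\phi$, differentiate in $\vartheta$ the identity
\[\Ex\,\phi(\bth\cdot\x)=\phi(-1)+\int_{-1}^1\phi'\,S_{\bb\cdot\bth}\,dt\,.\]
This shows that the left side of \eqref{quadratic} equals
$(\bb\cdot\bth^\perp)\,\partial_rS_r/w_r$ at $r=\bb\cdot\bth$. Now $S_r(t)$
is a function of $\log(A/B)$, whose derivatives in $r$ and $t$ are
$2/(1-r^2)$ and $-4/(3(1-t^2))$. This gives \eqref{quadratic}. Elliptical
laws have affine conditional means, so $\mu$ is not elliptical when
$\bb\ne0$.
\end{pf}

We do not know whether non-elliptical densities with polynomial conditional
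means exist for $n\ge3$, nor whether testing all polynomials of degree two
already forces ellipticity.

\end{document}
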